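\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\mon}{\mathit{mon}}

\begin{document}

\title{Decomposing a Sequence into Few Monotone Subsequences:
Exponential Obstructions and a Nearly Tight Time Bound under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decomposing a Sequence into Few Monotone Subsequences}
\institute{}
\maketitle

\begin{abstract}
We consider the problem of deciding whether a sequence of $n$ distinct
numbers can be decomposed into $k$ monotone subsequences. The minimal
sequences that cannot be so decomposed are known to have length bounded
in terms of $k$, and the longest known ones had length about $k^{2.46}$.
We construct such sequences of length $2^{\Omega(k)}$.

The problem is known to be solvable in $2^{O(k^2\log k)}n^{O(1)}$ time and
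in $n^{O(k)}$ time. We prove that under the Exponential Time Hypothesis
(ETH) it cannot be solved in $2^{o(k^2)}n^{o(k)}$ time, so the first bound
is optimal up to the factor $\log k$ in the exponent. We also prove that it
has no kernel of size polynomial in $k$, unless
$\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$. For the more general
problem of partitioning a perfect graph into $k$ cliques and independent
sets, we show that under ETH even the factor $\log k$ is necessary.
\end{abstract}

\section{Introduction}

\noindent
{\em Decompositions into monotone subsequences.}
Let $\mon(s)$ be the least number of monotone subsequences that partition a
sequence $s$. Lingas and Persson \cite{LP23} gave fast algorithms for
$(\min,+)$ matrix products and convolutions whose inputs come with suitable
decompositions into few monotone subsequences. Hajiaghayi, Mittal and
Seddighin \cite{HMS26} recently used the same parameter for $(\min,+)$
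convolution with bounded entries. When no decomposition is supplied, both
papers settle for one with $O(\mon(s)\log n)$ parts. We ask what it takes to
recognize the sequences with $\mon(s)\le k$ exactly, and how long a
subsequence is needed to witness that $\mon(s)>k$.

The recognition problem is NP-complete \cite{W84}. For distinct numbers,
$\mon(s)$ can be approximated within $1.71$ in polynomial time \cite{FKN02}.
Brandst\"adt and Kratsch \cite{BK86} gave an exact $n^{O(k)}$-time
algorithm. Heggernes, Kratsch, Lokshtanov, Raman and Saurabh \cite{HKLRS13}
proved fixed-parameter tractability with an algorithm running in
$2^{O(k^2\log k)}n^{O(1)}$ time. More generally, their algorithm decides
whether a perfect graph has {\em cochromatic number} at most $k$, that is,
whether its vertices can be partitioned into $k$ sets, each a clique or an
independent set. Sequences of distinct numbers correspond to permutation
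graphs. For general perfect graphs, Kolay, Panolan, Raman and Saurabh
\cite{KPRS16} conditionally excluded polynomial kernels for partitions into
given numbers of cliques and independent sets. For sequences, we know of no
earlier kernel lower bound, and of no time lower bound beyond what follows
from the NP-hardness reductions.

\noindent
{\em Contributions on the time complexity.}
We show that the quadratic exponent is inherent. Under ETH, no algorithm
decides $\mon(s)\le k$ in $2^{o(k^2)}n^{O(1)}$ time, or even in
$2^{o(k^2)}n^{o(k)}$ time (Theorem~\ref{theo: eth}). This nearly locates the
limit of polynomial-time recognition: it is possible for
$k=O(\sqrt{\log n/\log\log n})$ by \cite{HKLRS13}, and under ETH it is
impossible for $k=\omega(\sqrt{\log n})$. We also show that the problem has no
polynomial kernel unless $\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$
(Theorem~\ref{theo: kernel}). These lower bounds are proved for distinct
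numbers, so they also hold for the integer sequences of \cite{LP23}. They
concern exact decompositions and leave the upper bounds of
\cite{LP23,HMS26} unaffected.

For perfect graphs, we show that the exponent $k^2\log k$ is optimal under
ETH (Theorem~\ref{theo: perfect}). We do not determine whether the factor
$\log k$ is needed for sequences.

\noindent
{\em Critical sequences.}
A sequence of distinct numbers is {\em $k$-critical} if it cannot be
decomposed into $k$ monotone subsequences, while all its proper subsequences
can. Let $C(k)$ be the maximum length of a $k$-critical sequence. K\'ezdy,
Snevily and Wang \cite{KSW96} proved that $C(k)$ is finite, and results of
Feder and Hell \cite{FH06} give $C(k)\le k^{O(k^2)}$. Barber conjectured that
$C(k)=\binom{k+2}{2}$. W\"arn \cite{W21} disproved the conjecture and showed
that $C(k)\ge (k/6)^{2.46}$, which is the best previous lower bound known to
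us. These results leave open whether $C(k)$ is polynomially bounded.

\noindent
{\em Contributions on critical sequences.}
We prove, without any complexity assumption, that it is not:
$C(k)\ge 2^{\lfloor k/16\rfloor-1}$ for all $k\ge 16$
(Theorem~\ref{theo: critical}). A gap to the upper bound remains.
Table~\ref{table: results} lists the bounds.

\begin{table}[t]
\begin{center}
\begin{tabular}{|l||c|c|c|} \hline
 & known upper bound & new lower bound & assumption\\ \hline\hline
time, sequences & $2^{O(k^2\log k)}$ \cite{HKLRS13} & no $2^{o(k^2)}$ & ETH\\ \hline
time, perfect graphs & $2^{O(k^2\log k)}$ \cite{HKLRS13} & no $2^{o(k^2\log k)}$ & ETH\\ \hline
kernel size, sequences & $2^{O(k^2\log k)}$ \cite{HKLRS13} & no $k^{O(1)}$ &
$\mathrm{NP}\not\subseteq\mathrm{coNP}/\mathrm{poly}$\\ \hline
$C(k)$ & $2^{O(k^2\log k)}$ \cite{FH06} & $2^{\Omega(k)}$ & none\\ \hline
\end{tabular}
\vskip 0.3cm
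\caption{Bounds for decompositions into $k$ parts. Factors polynomial in $n$
are omitted from the running times.}
\label{table: results}
\end{center}
\end{table}

\noindent
{\em Techniques.}
Because of the $n^{O(k)}$-time algorithm, instances that need
$2^{\Omega(k^2)}$ time must have length $2^{\Omega(k)}$. So we have to store
exponentially much relevant information in few monotone subsequences. Our
main gadget, a {\em wire}, consists of $2m$ monotone runs with interleaved
heights. It reads $m$ bits, looks them up in an arbitrary table, and then
reads $m$ further bits. On its own a wire enforces only an inequality, and the
table takes effect only when the inequality is tight. We cross $2m$
horizontal wires with $2m$ vertical ones, and a double counting makes all the
inequalities tight. The runs of different wires share subsequences, so that
$16m$ subsequences suffice for $m^2$ bits. The final step, packing a formula
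with $N$ variables into $O(\sqrt N)$ groups, follows an idea from
\cite{ALSZ19,CFG17}.

\noindent
{\em Paper organization.}
Section 2 collects definitions and facts. Section 3 constructs the wires, and
Section 4 turns systems of wires into sequences. Section 5 treats critical
sequences, and Section 6 running times and kernels.

\section{Preliminaries}

We write $[r]=\{1,\dots,r\}$. The bitwise complement of a binary word $u$ is
$\bar u$, and $\bar L=\{\bar u\mid u\in L\}$ for a set $L$ of words.

A finite planar point set with distinct abscissas and distinct heights is
identified with the sequence of its heights, read from left to right. Thus we
speak of increasing and decreasing point sets. Only the two coordinate orders
matter, so the sequence can be taken to be a permutation. We use throughout
that an increasing set and a decreasing set share at most one point.

A {\em crossword of order $m$} consists of non-empty, explicitly given lists
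$R_1,\dots,R_m,C_1,\dots,C_m\subseteq\{0,1\}^m$. A {\em solution} is a binary
$m\times m$ matrix whose $i$-th row is in $R_i$ and whose $j$-th column is in
$C_j$, for all $i,j\in[m]$.

ETH states that for some $\delta>0$, 3-SAT with $N$ variables cannot be
solved in $O(2^{\delta N})$ time. We use two standard consequences.

\begin{fact}\label{fac: eth}\cite{IPZ01,T84,CFG17}
Under ETH, there is $\delta>0$ such that neither of the following problems
can be solved in $O(2^{\delta N})$ time:
\begin{enumerate}
\item satisfiability of CNF formulas with $N$ variables, in which every
clause has at most three literals and every variable occurs in at most three
clauses;
\item 3-colorability of $N$-vertex graphs of maximum degree at most four.
\end{enumerate}
\end{fact}

A {\em polynomial kernel} is a polynomial-time algorithm that maps an
instance with parameter $k$ to an equivalent instance of size $k^{O(1)}$. An
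equivalence relation on instances is {\em polynomial} if it is decidable in
polynomial time and has $S^{O(1)}$ classes among the instances of size at most
$S$.

\begin{fact}\label{fac: cross}\cite{BJK14}
Fix an NP-hard problem with a polynomial equivalence relation, and a
parameterized problem $\Pi$. Suppose that any $t$ equivalent instances of the
former, each of size at most $S$, can be combined in polynomial time into an
instance of $\Pi$ that has parameter $(S+\log t)^{O(1)}$ and is positive if and
only if at least one of them is. Then $\Pi$ has no polynomial kernel, unless
$\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$.
\end{fact}

The last fact is needed only for Theorem~\ref{theo: perfect}. Its first two
parts are due to Lov\'asz \cite{L72}, and the third is elementary.

\begin{fact}\label{fac: perfect}
Perfect graphs are closed under complementation, under substituting a clique
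or an independent set for a vertex, and under adding a vertex whose
neighborhood is a clique.
\end{fact}

\section{Wires}

Fix $m\ge1$. Let $M=2m$, and write $j'=M+1-j$ for $j\in[m]$.

A {\em wire} is a tuple $W=(W_0,\dots,W_{M+1})$ of pairwise disjoint finite
sets of reals, called {\em layers}, with $|W_0|=|W_{M+1}|=1$. The elements of
$W_1,\dots,W_M$ are {\em inner}. A {\em thread} is a sequence
$w_0<w_1<\dots<w_{M+1}$ with $w_j\in W_j$. A word $x\in\{0,1\}^M$ {\em cuts}
the wire if all threads can be destroyed by deleting at most $x_j$ elements
from $W_j$, for each $j\in[M]$.

Give the positions of a word the weights $a_j=a_{j'}=2^{m-j}$, $j\in[m]$, and
put
$$\sigma_j(x)=\sum_{h=1}^{j}a_hx_h,\qquad A=2^m-1.$$
The {\em weight} of $x$ is $\sigma_M(x)$. Note that $\sigma_m(x)$ is the number
with binary expansion $x_1\dots x_m$. The {\em extension} of $u\in\{0,1\}^m$ is
the word $\hat u\in\{0,1\}^M$ with $\hat u_j=u_j$ and $\hat u_{j'}=1-u_j$ for
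$j\in[m]$. Every extension has weight $A$.

Our wire is designed so that the lowest attempt at a thread keeps track of
$\sigma_j(x)$. One deletion can raise that attempt only to the next element of
a layer. The following observation explains why this can still amount to a
gain of exactly $a_j$.

\begin{remark}\label{rem: mod}
For fixed $j\in[M]$, the numbers $\sigma_{j-1}(\hat u)$, $u\in\{0,1\}^m$, are
all congruent modulo $a_j$. For $j\le m$ they are sums of multiples of $a_j$.
For $j>m$ they equal $A-\sum_{h\ge j}a_h\hat u_h$, and $a_j$ divides $a_h$ for
all $h\ge j$.
\end{remark}

\begin{lemma}\label{lem: wire}
Given a non-empty list $L\subseteq\{0,1\}^m$, one can construct in polynomial
time a wire $W(L)$ with $O(m|L|)$ elements such that:
\begin{enumerate}
\item every word that cuts $W(L)$ has weight at least $A$;
\item if $x$ cuts $W(L)$ and has weight exactly $A$, then $x_1\dots x_m\in L$;
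\item $\hat u$ cuts $W(L)$ for every $u\in L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_j=\{\sigma_j(\hat u)\mid u\in L\}$ for $0\le j\le M$. Thus $V_0=\{0\}$
and $V_M=\{A\}$. We first define the layers as abstract ordered sets, in which
every element $w$ has a label $\lambda(w)$. The element of $W_0$ has label
$0$. For $j\in[M]$, the layer $W_j$ starts with two elements labelled
$-\infty$. They are followed by one element for each label in
$V_{j-1}\cup(V_{j-1}+a_j)$, in increasing order.

Define $\varphi_j:W_{j-1}\to W_j$ by rounding down. That is, $\varphi_j(w)$ is
the element whose label is the largest $v\in V_{j-1}$ with $v\le\lambda(w)$,
or the first element of $W_j$ if there is no such $v$. This map is
non-decreasing. Each $\varphi_j(w)$ has a successor in $W_j$. By
Remark~\ref{rem: mod}, the label of that successor is
$\lambda(\varphi_j(w))+a_j$, where $-\infty+a_j=-\infty$.

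Now assign distinct reals to the elements, preserving the order of each
layer. Place $W_M$ arbitrarily. For $j=M,\dots,1$, place every $w\in W_{j-1}$
just below $\varphi_j(w)$, keeping elements with the same image in their given
order. Then $\varphi_j(w)$ is the least element of $W_j$ above $w$. Finally,
place the element of $W_{M+1}$ just below the element of $W_M$ labelled $A$.

Suppose that at most $x_j$ elements have been deleted from each $W_j$. Let
$w_0$ be the element of $W_0$, and for $j\in[M]$ let $w_j$ be the least
remaining element of $W_j$ above $w_{j-1}$. This is $\varphi_j(w_{j-1})$, or its
successor if $\varphi_j(w_{j-1})$ was deleted. Hence
\begin{equation}\label{eq: step}
\lambda(w_j)\le\lambda(\varphi_j(w_{j-1}))+a_jx_j\le\lambda(w_{j-1})+a_jx_j .
\end{equation}
By induction, the $j$-th element of any remaining thread is at least $w_j$.
So no thread remains if and only if $w_M$ is above the element of $W_{M+1}$,
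that is, if and only if $\lambda(w_M)\ge A$.

Summing (\ref{eq: step}) gives $\lambda(w_M)\le\sigma_M(x)$, which proves the
first claim. If no thread remains and $\sigma_M(x)=A$, then all the
inequalities (\ref{eq: step}) are equalities between finite numbers. In
particular,
$$\sigma_m(x)=\lambda(w_m)=\lambda(\varphi_{m+1}(w_m))\in V_m,$$
which proves the second claim. For the third, delete from $W_j$ the element
labelled $\sigma_{j-1}(\hat u)$ whenever $\hat u_j=1$. By induction
$\lambda(w_j)=\sigma_j(\hat u)$ for all $j$, so $\lambda(w_M)=A$.
\qed
\end{proof}

\noindent
{\em Example 1.}
Let $m=2$ and $L=\{01,10\}$. The weights are $2,1,1,2$, and $A=3$. The
extensions are $0101$ and $1010$, so $V_1=\{0,2\}$, $V_2=\{1,2\}$ and
$V_3=\{1,3\}$. The finite labels in $W_1,\dots,W_4$ are $\{0,2\}$,
$\{0,1,2,3\}$, $\{1,2,3\}$ and $\{1,3,5\}$. The word $0101$ lets us delete
label $0$ from $W_2$ and label $1$ from $W_4$. Then $w_1,\dots,w_4$ have labels
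$0,1,1,3$, and the wire is cut. The word $1100$ also has weight $3$, but it
yields at best the labels $2,3,2,1$, so a thread remains.
\par\vskip 4pt

A {\em wire system} consists of $M$ row wires and $M$ column wires. A
{\em solution} is a binary $M\times M$ matrix $X=(x_{i,j})$ such that, for all
$i,j\in[M]$, the $i$-th row of $X$ cuts the $i$-th row wire and the complement
of the $j$-th column of $X$ cuts the $j$-th column wire. In other words, every
entry grants one deletion either to its row or to its column.

\begin{lemma}\label{lem: tight}
Suppose that no wire of a system is cut by a word of weight less than $A$.
Then in every solution all rows and all complemented columns have weight
exactly $A$.
\end{lemma}
\begin{proof}
Since $\sum_{j=1}^Ma_j=2A$, we have
$$\sum_i a_i\Big(\sum_j a_jx_{i,j}\Big)+
\sum_j a_j\Big(\sum_i a_i(1-x_{i,j})\Big)=\sum_{i,j}a_ia_j=4A^2 .$$
Each sum in large parentheses is at least $A$, and their positive coefficients
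add up to $4A$. So each of them equals $A$.
\qed
\end{proof}

For a binary $m\times m$ matrix $B=(b_{i,j})$, let $\hat B$ be the $M\times M$
matrix with entries $x_{i,j}=x_{i',j'}=b_{i,j}$ and
$x_{i,j'}=x_{i',j}=1-b_{i,j}$ for $i,j\in[m]$. Every row and every complemented
column of $\hat B$ is the extension of its first half.

\begin{lemma}\label{lem: system}
Given a crossword of order $m$, form the system in which, for $i,j\in[m]$,
rows $i$ and $i'$ have the wires $W(R_i)$ and $W(\bar R_i)$, and columns $j$
and $j'$ have the wires $W(\bar C_j)$ and $W(C_j)$, respectively. The system
has a solution if and only if the crossword has one.
\end{lemma}
\begin{proof}
If $B$ solves the crossword, then $\hat B$ solves the system by
Lemma~\ref{lem: wire}(3). Conversely, let $X$ solve the system. By
Lemmas~\ref{lem: wire}(1) and~\ref{lem: tight}, its rows and complemented
columns have weight $A$. By Lemma~\ref{lem: wire}(2), the submatrix
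$(x_{i,j})_{i,j\in[m]}$ solves the crossword.
\qed
\end{proof}

\section{From wire systems to sequences}

We think of a decomposition as a coloring, in which the points of decreasing
subsequences are blue and those of increasing subsequences are red. A layer of
a row wire will be a decreasing set, and coloring one of its points red will
correspond to deleting it. For column wires the roles are exchanged. We first
describe the half of the construction that constrains the blue points. The
other half is the same construction turned by a right angle.

Divide a square into $M\times M$ cells. Rows are numbered upwards and columns
from left to right, and cell $(i,j)$ lies in row $i$ and column $j$. Consider a
point set lying in the interiors of the lower and upper halves of the cells.
It is a {\em board} for wires $W^1,\dots,W^M$ if the following holds for all
$i\in[M]$.
\begin{itemize}
\item[(B1)] For each $j$, the points in the lower half of cell $(i,j)$ form a
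decreasing set $Q_{i,j}$. There is an increasing map from the elements of $W^i$
to heights within the lower half of row $i$ that sends $W^i_j$ onto the set of
heights of $Q_{i,j}$, for all $j\in[M]$.
\item[(B2)] For each $j$, the points in the upper half of cell $(i,j)$ form an
increasing set $G_{i,j}$. For $j<M$, the set $G_{i,j}$ lies entirely above
$G_{i,j+1}$.
\end{itemize}

The {\em frame} of a board consists of additional points, called {\em pins}.
Row $i$ receives the pins $s_i,e_i,\ell_i,r_i$, the pins
$f_{i,0},\dots,f_{i,M-1}$, and the pins $g_{i,1},\dots,g_{i,M}$. Their positions
are given in Fig.~\ref{fig: frame}. We identify the layers of $W^i$ with
$\{s_i\},Q_{i,1},\dots,Q_{i,M},\{e_i\}$. A thread then becomes an increasing set
with one point in each layer.

\begin{figure}[t]
\noindent
{\em Heights.} The pins of row $i$ lie within the height range of that row.
From bottom to top, the row contains:
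\begin{enumerate}
\item the points of $Q_{i,1},\dots,Q_{i,M}$ together with $s_i$ and $e_i$, whose
heights are the images of $W^i_0$ and $W^i_{M+1}$ under the map in (B1);
\item $f_{i,0},f_{i,1},\dots,f_{i,M-1}$, in this order;
\item $r_i,G_{i,M},G_{i,M-1},\dots,G_{i,1},\ell_i$, in this order;
\item $g_{i,1},g_{i,2},\dots,g_{i,M}$, in this order.
\end{enumerate}
{\em Abscissas.} Each of the following lists goes from left to right.
\begin{enumerate}
\item The {\em left margin}, to the left of the square, is
$s_1,f_{1,0},\ell_1,\dots,s_M,f_{M,0},\ell_M$.
\item For $1\le j<M$, between the board points of columns $j$ and $j+1$ come
$g_{1,j},\dots,g_{M,j},f_{1,j},\dots,f_{M,j}$.
\item The {\em right margin}, to the right of the square, is
$e_1,r_1,g_{1,M},\dots,e_M,r_M,g_{M,M}$.
\end{enumerate}
\caption{The frame of a board. Both margins are increasing sets.}
\label{fig: frame}
\end{figure}

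\begin{lemma}\label{lem: frame}
The frame contains an increasing set of $4M$ pins. Moreover, if $Y$ consists of
the frame and some points of the board, then the following are equivalent:
\begin{itemize}
\item[(a)] $Y$ is a union of $4M$ decreasing sets;
\item[(b)] $Y$ contains no increasing set of $4M+1$ points;
\item[(c)] $Y$ contains no thread of any $W^i$, and at most one point of each
$G_{i,j}$.
\end{itemize}
\end{lemma}
\begin{proof}
An increasing set of points of row $i$, pins included, can be extended by the
$3(i-1)$ left margin pins of the lower rows and the $3(M-i)$ right margin pins
of the higher rows. This adds $3M-3$ points. Extending the $M+3$ pins
$s_1,f_{1,0},\ell_1,g_{1,1},\dots,g_{1,M}$ proves the first statement.

Clearly (a) implies (b). Suppose that (c) fails. A thread of $W^i$ followed by
$r_i,g_{i,M}$ is an increasing set of $M+4$ points. If $p,p'\in G_{i,j}$ and $p$
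is to the left of $p'$, then
$$s_i,\ f_{i,0},\dots,f_{i,j-1},\ p,\ p',\ g_{i,j},\dots,g_{i,M}$$
is also an increasing set of $M+4$ points. In both cases the extension has
$4M+1$ points. So (b) implies (c).

Now assume (c). For each $i$, the pins $\ell_i,r_i$ and the points of $Y$ in
$G_{i,1},\dots,G_{i,M}$ form a decreasing set. It remains to cover the other
points of $Y$ with $3M$ decreasing sets.

Call a point of $Y$ in layer $j$ of $W^i$ {\em reachable} if it is the last
point of an increasing subset of $Y$ with one point in each of the layers
$0,\dots,j$ of $W^i$. Thus $s_i$ is reachable, and by (c) $e_i$ is not. Every
reachable point of a layer is above every unreachable point of $Y$ in the next
layer. Assign numbers as follows:
\begin{itemize}
\item a point of $Y$ in layer $j$ of $W^i$ gets $2i+j+1$ if it is reachable, and
$2i+j$ otherwise;
\item the pins $f_{i,j}$ and $g_{i,j}$ get $2i+j+2$.
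\end{itemize}
All numbers lie in $\{3,\dots,3M+2\}$, and no number occurs twice in the same
margin.

Fix a number $c$ and a row $i$, and let $j=c-2i-2$. The points of row $i$ with
number $c$ are those of the following that exist:
\begin{center}
$g_{i,j}$;\quad $f_{i,j}$;\quad the reachable points of layer $j+1$;\\
the unreachable points of $Y$ in layer $j+2$.
\end{center}
Each of these four groups is decreasing, and lies above and to the left of the
later ones. Going down one row replaces $j$ with $j+2$. So the list for row
$i-1$ begins with $g_{i-1,j+2}$, which is to the right of column $j+2$. Thus
points with number $c$ in lower rows lie further to the right. The points with
number $c$ therefore form a decreasing set, which proves (a).
\qed
\end{proof}

\begin{lemma}\label{lem: sequence}
Given a wire system with $T$ elements and an integer $k\ge8M$, one can
construct, in time polynomial in $T$ and $k$, a permutation $\pi$ of length
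$T+O(k^3)$ such that $\mon(\pi)\le k$ if and only if the system has a solution.
Every inner element of a wire is represented by one point of $\pi$. The
equivalence remains true when an inner element is removed from the system and
its point is removed from $\pi$.
\end{lemma}
\begin{proof}
{\em The board.} In cell $(i,j)$ we put a set $Q_{i,j}$ in the lower left
quarter, a set $P_{i,j}$ in the upper right quarter, and one point $z_{i,j}$ in
the upper left quarter. The coordinates are chosen in two steps.

First, map the $i$-th row wire increasingly to heights in the lower half of row
$i$. The image of its $j$-th layer gives the heights of $Q_{i,j}$. Map the
$j$-th column wire decreasingly to abscissas in the right half of column $j$.
The image of its $i$-th layer gives the abscissas of $P_{i,j}$.

Second, choose the heights in the upper half of row $i$ so that each
$P_{i,j}\cup\{z_{i,j}\}$ is increasing and lies above
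$P_{i,j+1}\cup\{z_{i,j+1}\}$. This is possible because the left-to-right order
within each of these sets is already fixed, with $z_{i,j}$ first. Similarly,
choose the abscissas in the left half of column $j$ so that each
$Q_{i,j}\cup\{z_{i,j}\}$ is decreasing and lies to the left of
$Q_{i+1,j}\cup\{z_{i+1,j}\}$.

The resulting set is a board for the row wires, with
$G_{i,j}=P_{i,j}\cup\{z_{i,j}\}$. Now apply the rotation $(x,y)\mapsto(y,-x)$,
which exchanges increasing and decreasing sets. Column $j$ becomes a row whose
cells are ordered from left to right by $i$, and its right half becomes the
lower half of that row. So the rotated set is a board for the column wires,
taken in reverse order. Its lower half-cells contain the sets $P_{i,j}$, and its
upper half-cells contain the sets $Q_{i,j}\cup\{z_{i,j}\}$.

{\em The pins.} Add the frame of the first board and call its pins blue. Add
the frame of the rotated board, rotate back, and call its pins red. Each frame
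is specified only relative to the board, so all coordinates can be kept
distinct. Add an increasing set of $d=k-8M$ further blue pins, above and to the
right of everything else. Finally, replace each blue pin with a tiny decreasing
cluster of $k+1$ points, and each red pin with a tiny increasing cluster of $k+1$
points. The result is $\pi$.

{\em From a solution to a decomposition.} Let $X$ solve the system, and fix
deletions that cut the wires. Color the deleted points of each $Q_{i,j}$ red and
its other points blue. Color the deleted points of each $P_{i,j}$ blue and its
other points red. Color $z_{i,j}$ blue if $x_{i,j}=1$, and red otherwise. Then
$P_{i,j}\cup\{z_{i,j}\}$ has at most one blue point, and $Q_{i,j}\cup\{z_{i,j}\}$
has at most one red point. No row wire has a blue thread, and no column wire has
a red thread.

By Lemma~\ref{lem: frame}, the blue points and pins are covered by $4M+d$
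decreasing sets, and the red ones by $4M$ increasing sets. These sets stay
monotone when the pins are replaced with their clusters. Hence
$\mon(\pi)\le k$.

{\em From a decomposition to a solution.} Take a decomposition of $\pi$ into at
most $k$ monotone subsequences, and regard those of length one as increasing.
Color the points of increasing subsequences red and all other points blue. The
cluster of a blue pin meets each increasing subsequence at most once, so it
contains a blue point. Likewise, the cluster of a red pin contains a red point.
Use these points as representatives of the pins.

By the first statement of Lemma~\ref{lem: frame}, there is a blue increasing set
of $4M+d$ points and a red decreasing set of $4M$ points. Since $k=8M+d$, the
decomposition has exactly $4M+d$ decreasing and $4M$ increasing subsequences.
The $d$ extra pins extend every increasing set of other points. So condition (b)
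of Lemma~\ref{lem: frame} holds for the blue points of the first board with its
frame. It also holds for the red points of the rotated board with its frame.

Put $x_{i,j}=1$ if $z_{i,j}$ is blue, and $x_{i,j}=0$ otherwise. By condition
(c), $Q_{i,j}$ has at most $x_{i,j}$ red points and $P_{i,j}$ has at most
$1-x_{i,j}$ blue points. Again by (c), deleting these points destroys all
threads. So $X=(x_{i,j})$ is a solution.

For the last statement, note that removing the point of an inner element leaves
two boards, with valid frames, for the reduced wires. Both directions of the
proof then apply unchanged.
\qed
\end{proof}

Lemmas~\ref{lem: wire}, \ref{lem: system} and~\ref{lem: sequence} with $k=8M$
yield our main reduction.

\begin{theorem}\label{theo: reduction}
Given a crossword of order $m$ with $S$ words in total, one can construct in
polynomial time a permutation $\pi$ of length $O(mS+m^3)$ such that
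$\mon(\pi)\le16m$ if and only if the crossword has a solution.
\end{theorem}

\section{Critical sequences}

To obtain a long critical sequence, we spoil one wire in exponentially many
places, in such a way that repairing any one of them makes the system solvable.

\begin{theorem}\label{theo: critical}
For every $k\ge16$ there is a permutation $\pi$ with $\mon(\pi)>k$ in which every
subsequence of length less than $2^{\lfloor k/16\rfloor-1}$ can be decomposed
into $k$ monotone subsequences. Hence $C(k)\ge2^{\lfloor k/16\rfloor-1}$.
\end{theorem}
\begin{proof}
Let $m=\lfloor k/16\rfloor$, so that $k\ge 8M$. Let $L$ consist of the $2^{m-1}$
words of length $m$ that end with $1$. We use the notation from the proof of
Lemma~\ref{lem: wire} for the wire $W(L)$. The labels $\sigma_{m-1}(\hat u)$,
$u\in L$, are distinct and make up $V_{m-1}$.

For each $u\in L$, add to layer $m$ a {\em twin} $t_u$ of the element labelled
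$\sigma_{m-1}(\hat u)$. The twin has the same label and lies immediately above
the original, with no other element of the wire in between. Call the new wire
$W^*$. We keep $\varphi_m$ unchanged, and let $\varphi_{m+1}$ agree on a twin and
its original. Then $\varphi_j(w)$ is still the least element of layer $j$ above
$w$.

We claim that no word of weight at most $A$ cuts $W^*$. In $W^*$, the successor of
$\varphi_m(w_{m-1})$ has the same label as $\varphi_m(w_{m-1})$. So the
inequalities (\ref{eq: step}) still hold, and in addition
$\lambda(w_m)\le\lambda(w_{m-1})$. If a word $x$ of weight at most $A$ cuts $W^*$,
then all the inequalities (\ref{eq: step}) are equalities between finite numbers.
The one for $j=m$ gives $x_m=0$. As in Lemma~\ref{lem: wire}, they also give
$x_1\dots x_m\in L$, so $x_m=1$. This contradiction proves the claim.

On the other hand, if $t_u$ is removed from $W^*$, then $\hat u$ cuts the
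remaining wire. Indeed, the deletions used for Lemma~\ref{lem: wire}(3) produce
the same elements $w_0,\dots,w_M$ as in $W(L)$.

Consider the system whose first row wire is $W^*$ and whose other $2M-1$ wires are
copies of $W(\{0,1\}^m)$. By Lemma~\ref{lem: tight}, the first row of a solution
would have weight $A$. So the claim shows that there is no solution. After
removing $t_u$, however, $\hat B$ is a solution for any matrix $B$ with first row
$u$.

Let $\pi$ be the permutation that Lemma~\ref{lem: sequence} gives for this system
and $k$. Then $\mon(\pi)>k$, while removing the point of any one twin leaves a
union of $k$ monotone subsequences. So every subsequence $s$ of $\pi$ with
$\mon(s)>k$ contains the points of all $2^{m-1}$ twins. A minimal such $s$ is
$k$-critical.
\qed
\end{proof}

\section{Running time and kernels}

A crossword of order $m$ has $m^2$ entries, and each of its lists can express an
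arbitrary condition on $m$ of them. This is enough to encode a sparse formula with
$\Omega(m^2)$ variables. We may assume that clauses are non-empty and contain no
variable twice.

\begin{remark}\label{rem: sat}
Assign the variables of a CNF formula to $m$ rows and its clauses to $m$ columns.
An occurrence of a variable in a clause then falls into one cell. Suppose that no
cell receives two occurrences. Consider words that are zero on the unused cells
and hold truth values of the variables in the used ones. Let $R_i$ contain those
that arise from truth assignments to the variables of row $i$. Let $C_j$ contain
those that satisfy all clauses of column $j$. This crossword has a solution if and
only if the formula is satisfiable.

In particular, give each variable of a 3-CNF formula its own row and each clause
its own column. The lists then have at most seven words each, so deciding whether
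a crossword has a solution is NP-hard.
\end{remark}

\begin{theorem}\label{theo: eth}
Under ETH, no algorithm decides whether a permutation of length $n$ can be
decomposed into $k$ monotone subsequences in $2^{o(k^2)}n^{O(1)}$ time, or even in
$2^{o(k^2)}n^{o(k)}$ time.
\end{theorem}
\begin{proof}
Take a formula with $N$ variables as in Fact~\ref{fac: eth}(1), and let
$b=\lceil\sqrt N\rceil$. Each variable shares a clause with at most six others.
So the variables can be greedily split into seven classes, none containing two
variables of one clause. Cut the classes into at most $b+7$ groups of size at most
$b$, and give each group its own row.

Say that two clauses conflict if some row contains a variable of each. A clause
meets at most three rows, and each row is met by at most $3b$ clauses. So a clause
conflicts with fewer than $9b$ others, and the clauses can be greedily assigned to
$9b$ columns with no conflict inside a column. No cell receives two occurrences.
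Hence Remark~\ref{rem: sat} applies with $m=9b\ge b+7$.

Every list has at most $2^m$ words and can be computed in $2^{O(m)}$ time.
Theorem~\ref{theo: reduction} gives an equivalent instance with
$k=16m=O(\sqrt N)$ and $n=2^{O(k)}$. An algorithm as in the statement would decide
the formula in $2^{o(N)}$ time.
\qed
\end{proof}

\begin{corollary}
Let $g(n)\to\infty$. Under ETH, no polynomial-time algorithm decides
$\mon(\pi)\le k$ for permutations $\pi$ of length $n$ and all
$k\le g(n)\sqrt{\log_2 n}$.
\end{corollary}
\begin{proof}
The proof of Lemma~\ref{lem: sequence} only needs every cluster to have at least
$k+1$ points. Fix $\epsilon>0$. For large $k$, we can therefore enlarge one cluster
in the instance above so that $n=\lceil2^{\epsilon k^2}\rceil$, and then
$k\le g(n)\sqrt{\log_2 n}$. A polynomial-time algorithm would decide the formula in
$2^{O(\epsilon N)}$ time, with a hidden constant independent of $\epsilon$. For small
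$\epsilon$ this contradicts Fact~\ref{fac: eth}.
\qed
\end{proof}

\begin{theorem}\label{theo: kernel}
Deciding whether a permutation can be decomposed into $k$ monotone subsequences,
parameterized by $k$, has no polynomial kernel unless
$\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}$.
\end{theorem}
\begin{proof}
We apply Fact~\ref{fac: cross} to crosswords, calling two of them equivalent if
they have the same order. Take $t$ crosswords of order $m$. Index them by distinct
words $\alpha\in\{0,1\}^d$, where $d=\lceil\log_2t\rceil$, and denote their lists by
$R_i^\alpha$ and $C_j^\alpha$.

Form a crossword of order $m+d$. For $i,j\in[m]$, row $i$ has the words $u\alpha$
with $u\in R_i^\alpha$, and column $j$ has the words $v\alpha$ with
$v\in C_j^\alpha$, over all indices $\alpha$. For $h\in[d]$, row $m+h$ and column
$m+h$ have two words each: the zero word, and the word with ones exactly in
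positions $1,\dots,m$ and $m+h$.

In a solution, row $m+h$ and column $m+h$ use the same word, because they share a
diagonal entry. So the first $m$ rows and the first $m$ columns all end with the
same $\alpha$, and their intersection solves the crossword with index $\alpha$.
Conversely, a solution of any given crossword extends to the new one in this way.
Theorem~\ref{theo: reduction} converts the new crossword, in polynomial time, into
an instance with $k=16(m+d)$.
\qed
\end{proof}

Finally, we show that the factor $\log k$ cannot be removed by an algorithm that
works for all perfect graphs. Here no geometry is needed, since a clause can be
attached to any clique or independent set. Satisfiability was encoded in
partitions of perfect graphs before, in \cite{KPRS16}. Our task is to fit
$\Omega(k^2\log k)$ bits into $k$ parts.

\begin{theorem}\label{theo: perfect}
Under ETH, no algorithm decides whether an $n$-vertex perfect graph has
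cochromatic number at most $k$ in $2^{o(k^2\log k)}n^{O(1)}$ time.
\end{theorem}
\begin{proof}
Let $H$ be an $N$-vertex graph of maximum degree at most four. Let $b$ be the least
positive integer with $b9^b\ge N$, and let $q=3^b$. Then $q^2\log q=\Theta(N)$.
Split the vertices of $H$ into at most $q^2$ groups of size at most $b$. Each group
has edges to at most $4b$ others. By greedy coloring, the groups can be arranged in
at most $q+4b+1\le3q$ rows of at most $q$ groups, with no edge between different
groups of one row. Add isolated vertices so that every row has exactly $q$ groups
of exactly $b$ vertices.

Identify the assignments of three colors to the vertices of a group with $[q]$. For
each row $i$, guess the multiset $\tau_i(1)\le\dots\le\tau_i(q)$ of the assignments
used by its groups. There are at most $4^q$ choices per row, and so $2^{O(q^2)}$
guesses in total.

Fix a guess. Let $G_0$ have a vertex $(i,j,h)$ for each row $i$ and all
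$j,h\in[q]$. Two vertices are adjacent if they agree in $i$ and differ in $j$. This
is a disjoint union of complete multipartite graphs, so it is perfect. Coloring
$(i,j,h)$ red will mean that group $j$ of row $i$ gets the assignment $\tau_i(h)$.
We impose two kinds of clauses on red-blue colorings of $G_0$.
\begin{itemize}
\item {\em Positive clauses.} For all $i$ and $h$, the clique
$\{(i,j,h)\mid j\in[q]\}$ is not entirely blue.
\item {\em Negative clauses.} None of the following independent sets is entirely
red: two vertices of the same group; one vertex whose assignment is improper inside
its group; two vertices from different rows whose assignments make an edge of $H$
monochromatic.
\end{itemize}
A coloring that satisfies the clauses has at least $q$ red vertices in each row and
at most one for each group, hence exactly one for each group. It follows that the
clauses can be satisfied for some guess if and only if $H$ is 3-colorable.

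Let $t=3q$. For each positive clause $K$, add a clique of $t+1-|K|$ blue pins, whose
other neighbors are exactly the vertices of $K$. Add also a separate clique of $t$
blue pins. Next, for each negative clause $I$, add an independent set of $t+1-|I|$
red pins, adjacent to all previous vertices outside $I$. Add also an independent set
of $t$ red pins adjacent to all previous vertices. Finally, substitute an independent
set of size $2t+1$ for each blue pin, and a clique of size $2t+1$ for each red pin.
By Fact~\ref{fac: perfect}, the resulting graph $G$ is perfect. It has $q^{O(1)}$
vertices.

Suppose that a coloring of $G_0$ satisfies the clauses, and give the vertices that
replace a pin the color of that pin. The cliques of $G_0$ have at most $q$ vertices,
and the red vertices of each row form a clique. Together with the clauses, this shows
that $G$ has no blue clique and no red independent set of size $t+1$. By perfection,
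$G$ can be partitioned into $t$ independent sets and $t$ cliques.

Conversely, take a partition of $G$ into at most $2t$ cliques and independent sets.
Color the cliques red and the other parts blue. Every pin has a representative of its
own color, so the two separate sets of $t$ pins force exactly $t$ parts of each kind.
A violated clause, together with the representatives of its pins, would form a blue
clique or a red independent set of size $t+1$. So all clauses are satisfied.

With $k=2t=6q$, an algorithm as in the statement would therefore decide whether $H$ is
3-colorable in $2^{O(q^2)+o(q^2\log q)}=2^{o(N)}$ time, contradicting
Fact~\ref{fac: eth}(2).
\qed
\end{proof}

\end{document}
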